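\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks,linkcolor=cyan,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\SPT}{\mathrm{SPT}}
\newcommand{\LPT}{\mathrm{LPT}}
\newcommand{\lest}{\leq_{\mathrm{st}}}

\begin{document}
\begin{center}
{\bf\Large Stochastic optimality of SPT and LPT when failures are driven by a Poisson process with monotone intensity}
\end{center}

\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A machine must process a batch of tasks of known lengths. It is disrupted at the points of a non-homogeneous Poisson process, and each disruption destroys the work done on the current task. Zhu, Paul and Aytug conjectured that the expected makespan is minimized by shortest processing time first (SPT) if the intensity is decreasing, and by longest processing time first (LPT) if it is increasing. Their main theorem proves this for sufficiently small intensities. We prove the conjecture for every monotone intensity and every batch. Moreover, the optimal rule minimizes the makespan stochastically, and it does so among all adaptive policies, including those that change tasks after a disruption. This remains true with repair times that are independent of the Poisson process. For bounded intensities with a bounded continuous derivative, we also show that SPT or LPT is optimal for all batches only if the intensity is monotone.
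\end{abstract}

\section{Problem Description and Literature Review}\label{sec:intro}

We consider a single machine that has to complete $n$ tasks of known lengths and is disrupted at the points of a non-homogeneous Poisson process (NHPP) with intensity $\lambda(t)$. The discipline is {\it preempt-repeat}: a task counts as done only after one uninterrupted run of its full length. The goal is to finish the batch as early as possible. When $\lambda$ is constant, the expected completion time of the batch (the makespan) is the same for all sequences. When $\lambda$ varies, the sequence matters. The question is whether the best choice is one of the two simplest rules, shortest processing time first (SPT) and longest processing time first (LPT).

Most earlier work on preempt-repeat scheduling concerns a single breakdown, Poisson breakdowns or renewal breakdowns. Adiri et al.\ \cite{Adiri1989} show that SPT stochastically minimizes the flow time when there is one breakdown with a concave distribution function, and that it minimizes the expected flow time when uptimes are exponential. Random task lengths are treated in \cite{Birge1990,Frostig1991}, and dynamic policies in \cite{Cai2005}. Makespan results for special renewal processes appear in \cite{Kasap2006,Kasap2008,Aytug2012}.

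Less is known for an NHPP. Pinedo and Ross \cite{Pinedo1980} study a model in which a disrupted task is abandoned. Asmussen, Ivanovs and R{\o}nn Nielsen \cite{Asmussen2017} analyze the completion time of a single restarted task. The sequencing problem considered here is due to Zhu, Paul and Aytug \cite{ZPA2025}, and theirs is the closest work to ours. Let $A_n$ be the total length of the batch. Their main result \cite[Theorem 6]{ZPA2025} says that SPT (LPT) has the least expected makespan among fixed sequences if $\lambda$ is strictly decreasing (increasing) on $[0,A_n]$ and its scale lies below an explicit threshold. The threshold depends on the batch and forces $A_n\sup_t\lambda(t)<4/3$, so the whole batch sees few disruptions. Supported by simulations, they conjecture that no restriction is needed when $\lambda$ is monotone. They also leave open the case of deterministic or i.i.d.\ repair times. We know of no later work that settles either question.

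\medskip
\noindent{\bf Technical challenges:} The expansion in \cite{ZPA2025} keeps the effect of one disruption and treats the others as an error term, which is useful only when disruptions are rare. Adaptive policies bring a second difficulty. They can interleave attempts at different tasks, so it is not enough to interchange neighbors in a list. We start, as \cite{ZPA2025} do, by conditioning on the first disruption, and we use the standard dynamic programming test of deviating from the candidate rule for one step. The new ingredient is an exact identity between the losses caused by two such deviations (Lemma~\ref{lem:identity}). Its remainder term has a sign when the intensity is monotone, and this permits an induction on the number of tasks plus the number of disruptions.

\medskip
\noindent{\bf Summary of Results:} Our main result, Theorem~\ref{thm:main}, proves the conjecture in a stronger form. For decreasing $\lambda$, SPT maximizes the probability of meeting any given deadline among all adaptive policies, and LPT minimizes it among those that never idle. For increasing $\lambda$ the two rules change places. Theorem~\ref{thm:converse} is a converse: among bounded intensities with a bounded continuous derivative, only the decreasing (increasing) ones make SPT (LPT) optimal in expectation for all batches. The optimality result extends to point processes with monotone joint densities (Theorem~\ref{thm:general}). From this we deduce that it holds with arbitrary repair times independent of the NHPP (Theorem~\ref{thm:repair}). Finally, for decreasing $\lambda$ and no repair times, a wrong sequence at most doubles the expected makespan, and the factor $2$ is sharp (Proposition~\ref{prop:cost}).

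\section{Analysis and Results}\label{sec:analysis}

We first fix the model, then discuss two tasks, and then turn to general batches and to other failure models. All proofs are in the Appendix.

The tasks $1,\ldots,n$ have lengths $0<a_1\leq\cdots\leq a_n$, and $A_i:=a_1+\cdots+a_i$. Disruptions occur at times $X_1<X_2<\cdots$, whether or not the machine is busy, and $N(t)$ is their number in $[0,t]$. Unless stated otherwise, they form an NHPP with $\Lambda(t):=\int_0^t\lambda(s)ds<\infty$ for all $t$, and they cause no downtime. An attempt at task $j$ that starts at time $t$ completes the task at time $t+a_j$ if $(t,t+a_j)$ contains no disruption. Otherwise it ends at the first disruption and achieves nothing. The words {\it decreasing} and {\it increasing} are used in the weak sense.

A {\it policy} makes a decision at time $0$, at each disruption and at each completion. A decision at time $t$ consists of an unfinished task $j$ and a delay $d\geq0$. An attempt at $j$ then starts at $t+d$, unless a disruption comes first and triggers a new decision. Decisions are Borel functions of the past and, possibly, of independent randomization. Voluntarily abandoning an attempt would add nothing to this class: no information arrives between decisions, so an abandoned attempt acts as a delay. A policy is {\it non-idling} if all its delays are $0$. A {\it fixed sequence} is a non-idling policy that always picks the first unfinished task of a given list. SPT is the list $1,\ldots,n$, and LPT is the list $n,\ldots,1$.

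For a policy $\pi$, let $\tau_k^\pi\in(0,\infty]$ be the time of the $k$-th completion. The makespan is $\tau^\pi:=\tau_n^\pi$ and the flow time is $\sum_k\tau_k^\pi$. We write $Y\lest Z$ if $\PP(Y\leq T)\geq\PP(Z\leq T)$ for all real $T$. For nonnegative variables this implies $\EE[Y]\leq\EE[Z]$.

\subsection{Two Tasks}

Let $\tau_{a,b}$ be the makespan when a task of length $a$ is followed by a task of length $b$. For monotone Lipschitz intensities, \cite[Proposition 5]{ZPA2025} compares the means of $\tau_{a,b}$ and $\tau_{b,a}$ when one task is much shorter than the other. In fact the distributions are ordered for all lengths, and this property characterizes monotonicity.

\begin{proposition}\label{prop:two}
Assume that $\lambda$ is bounded on bounded intervals.

(i) $\tau_{a,b}\lest\tau_{b,a}$ for all $0<a<b$ if and only if $\lambda$ equals a decreasing function almost everywhere.

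(ii) $\tau_{b,a}\lest\tau_{a,b}$ for all $0<a<b$ if and only if $\lambda$ equals an increasing function almost everywhere.
\end{proposition}

The following picture, which the proofs do not use, explains why the size of $\lambda$ plays no role. The disruptions cut $[0,T]$ into gaps. Suppose that the order $(b,a)$ meets the deadline $T$ and the order $(a,b)$ does not. Then at least two gaps have length $a$ or more, and only the first of them has length $b$ or more. Exchange the first of these gaps with the last. Now only $(a,b)$ meets the deadline, and the disruptions between the two gaps have moved to earlier times. If $\lambda$ is decreasing, the new configuration is at least as likely as the old one.

\subsection{$n$ Tasks}

We now state the main result.

\begin{theorem}\label{thm:main}
Let $\pi$ be any policy.

(i) If $\lambda$ is decreasing on $[a_1,\infty)$, then
\[
\tau_k^{\SPT}\lest\tau_k^{\pi}\qquad\text{for }k=1,\ldots,n.
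\]
In particular, SPT minimizes the expected makespan and the expected flow time. If $\pi$ is non-idling, then also $\tau^\pi\lest\tau^{\LPT}$.

(ii) If $\lambda$ is increasing on $[a_1,\infty)$, then
\[
\tau^{\LPT}\lest\tau^{\pi}.
\]
In particular, LPT minimizes the expected makespan. If $\pi$ is non-idling, then also $\tau^\pi\lest\tau^{\SPT}$.

(iii) Suppose in (i) or (ii) that the monotonicity is strict on $[a_1,A_n]$ and that the optimal expected makespan is finite. Then every fixed sequence whose list of lengths differs from that of the optimal rule has a strictly larger expected makespan.
\end{theorem}

The theorem needs no smoothness of $\lambda$, no bound on $\lambda$ and no condition on the lengths. The stochastic form is especially useful in (ii). If $\lambda(t)/\log t\to\infty$, a task has positive probability of never being completed \cite[Corollary 3.1]{Asmussen2017}, so all expected makespans are infinite; LPT still gives the best chance of meeting each deadline. If $\lambda$ is constant on $[a_1,\infty)$, then (i) and (ii) both apply, and all non-idling policies have the same makespan distribution. For the means of fixed sequences this is \cite[Theorem 9]{ZPA2025}.

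\begin{remark}\label{rem:tail}
The small-intensity result \cite[Theorem 6]{ZPA2025} asks for monotonicity only on $[0,A_n]$, whereas the conjecture and Theorem~\ref{thm:main} ask for it beyond $A_n$ as well. Without a smallness assumption, monotonicity on $[0,A_n]$ is not enough. Take two tasks of lengths $1$ and $2$. Fix any positive intensity on $[0,3]$, for instance a strictly decreasing one, and let $\lambda(t)=L$ for $t>3$. Then LPT has a strictly smaller expected makespan than SPT for all large $L$.
\end{remark}

Next we show that monotonicity is necessary even for the weaker notion of optimality used in the conjecture.

\begin{theorem}\label{thm:converse}
Assume that $\lambda$ is continuously differentiable and that $\lambda$ and $\lambda'$ are bounded. Then SPT (respectively, LPT) minimizes the expected makespan among fixed sequences for every batch if and only if $\lambda$ is decreasing (respectively, increasing) on $[0,\infty)$.
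\end{theorem}

\subsection{General Failure Models}

Theorem~\ref{thm:main} is a special case of a result that makes no independence assumption and holds separately for each number of disruptions. Let $X_1<X_2<\cdots$ be any point process, and fix a deadline $T>0$ and an integer $m\geq0$. Suppose that
\begin{equation}\label{eq:density}
\PP\big(N(T)=m,\ (X_1,\ldots,X_m)\in dx\big)=\varphi(x)\,dx,\qquad 0<x_1<\cdots<x_m<T,
\end{equation}
for a Borel function $\varphi:[0,T]^m\to[0,\infty)$, and that almost surely no disruption falls at $0$ or $T$. Thus $\varphi$ is a Janossy density \cite{DVJ2003}, although we do not require it to be symmetric. For $m=0$ it is a constant. We call $\varphi$ {\it decreasing} if it is decreasing in each coordinate on $[a_1,T]$, for all fixed values of the other coordinates. {\it Increasing} is defined in the same way. Put
\[
p^\pi_{k,m}(T):=\PP\big(\tau_k^\pi\leq T,\ N(T)=m\big).
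\]

\begin{theorem}\label{thm:general}
Assume \eqref{eq:density}, and let $\pi$ be any policy.

(i) If $\varphi$ is decreasing, then $p^\pi_{k,m}(T)\leq p^{\SPT}_{k,m}(T)$ for $k=1,\ldots,n$. If $\pi$ is non-idling, then also $p^\pi_{n,m}(T)\geq p^{\LPT}_{n,m}(T)$.

(ii) If $\varphi$ is increasing, then $p^\pi_{n,m}(T)\leq p^{\LPT}_{n,m}(T)$. If $\pi$ is non-idling, then also $p^\pi_{n,m}(T)\geq p^{\SPT}_{n,m}(T)$.
\end{theorem}

Hence even a scheduler who is told in advance how many disruptions will occur before the deadline cannot improve on the appropriate fixed rule.

As an application, let each failure change the machine, so that after $i$ failures the next one has a locally integrable hazard rate $\lambda_i(t)$. Put $\Lambda_i(t):=\int_0^t\lambda_i(s)ds$. Multiplying the conditional densities of the successive failures by the probability of no further failure before $T$, we see that \eqref{eq:density} holds with
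\begin{equation}\label{eq:h}
\varphi(x)=e^{-\Lambda_m(T)}\prod_{i=1}^m h_i(x_i),\qquad h_i(t):=\lambda_{i-1}(t)\,e^{\Lambda_i(t)-\Lambda_{i-1}(t)}.
\end{equation}
Summing the inequalities of Theorem~\ref{thm:general} over $m$ gives the following result.

\begin{corollary}\label{cor:count}
In this model, assume that $N(t)<\infty$ almost surely for all $t$. If every $h_i$ is decreasing on $[a_1,\infty)$, the conclusions of Theorem~\ref{thm:main}(i) hold. If every $h_i$ is increasing on $[a_1,\infty)$, those of Theorem~\ref{thm:main}(ii) hold.
\end{corollary}

For example, suppose that the rates are constant in time and the process does not explode. Then SPT is optimal if $\lambda_0\geq\lambda_1\geq\cdots$, and LPT is optimal if $\lambda_0\leq\lambda_1\leq\cdots$. In the single failure model, $\lambda_i=0$ for $i\geq1$, and $h_1$ is the density of the failure time. This explains why that density, rather than the hazard rate, governs the single failure results in \cite{Adiri1989} and \cite[Theorem 11]{ZPA2025}.

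\subsection{Repair Times}

We return to the NHPP and let the $i$-th breakdown put the machine out of service for a finite time $R_i\geq0$. The sequence $(R_i)$ is independent of the NHPP but may have any joint distribution. The NHPP now runs on the age of the machine. The age grows at rate $1$ while the machine is up and at a fixed rate $\theta\in[0,1]$ during repairs, and points of the NHPP that are passed during a repair have no effect. Thus $\theta=0$ describes a machine that does not age under repair, and $\theta=1$ describes disruptions driven by calendar time. The decision that follows a breakdown is made when the repair ends.

\begin{theorem}\label{thm:repair}
In the model with repair times, parts (i) and (ii) of Theorem~\ref{thm:main} hold for the completion times measured in calendar time. This is so even if the policy knows all repair times in advance.
\end{theorem}

\section{The Cost of Mis-sequencing and Discussion}

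In the simulations of \cite[Section 3]{ZPA2025} with monotone intensities, the reverse of the best sequence was always the worst one. Theorem~\ref{thm:main} shows that this is a general fact. The worst sequence cost between about $5$ and $9$ percent more than the best for the decreasing intensities tested there, and between about $20$ and $33$ percent more for the increasing ones. The worst cases are also different in the two directions.

\begin{proposition}\label{prop:cost}
Assume that $\lambda$ is decreasing on $(0,\infty)$ and that there are no repair times. Then $\EE[\tau^\pi]\leq2\,\EE[\tau^{\SPT}]$ for every non-idling policy $\pi$. No smaller constant works for all batches and all decreasing intensities.
\end{proposition}

There is no such bound for increasing intensities. Take two tasks $a<b$, and let $\lambda=0$ on $[0,b]$ and $\lambda=L$ afterwards. By \cite[Proposition 4]{ZPA2025},
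\[
\EE[\tau_{a,b}]=b+\frac{e^{Lb}-e^{L(b-a)}}{L},\qquad \EE[\tau_{b,a}]=b+\frac{e^{La}-1}{L},
\]
and the ratio tends to infinity with $L$.

\section{Conclusions}

For preempt-repeat tasks of known lengths under an NHPP with monotone intensity, the direction of the trend is all that a scheduler needs to know. SPT stochastically minimizes the makespan when the intensity falls, and LPT does so when it rises. Adapting to the observed failures brings no gain, and independent repair times do not change the answer. Our results do not identify the optimal policy for non-monotone intensities, such as the bathtub curve. Nor do they cover general renewal breakdowns, whose joint densities need not be monotone in each coordinate.

\newpage
\appendix

\section{Technical Proofs}

We prove Theorem~\ref{thm:general} first, since the other results depend on it. One pathwise fact is used throughout. For given disruption times, a task of length $a$ that is attempted repeatedly from time $t$ is completed at
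\[
\min\{s\geq t+a:\ (s-a,s)\text{ contains no disruption}\}.
\]
This time is at least $t$, and it is increasing in $t$, in $a$ and in the set of disruptions. Composing such maps gives the following property.

\begin{itemize}
\item[(P)] A fixed sequence finishes no later if it starts earlier, if a task is deleted, if tasks are shortened, or if disruptions are deleted.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:general}}

Fix $T>0$, and let $\sigma$ be one of the rules SPT and LPT. On a set $J\subseteq\{1,\ldots,n\}$, SPT works in increasing order of index and LPT in decreasing order. We write $J\setminus j$ for $J\setminus\{j\}$. Let $\Delta_m(t):=\{x:\ t<x_1<\cdots<x_m<T\}$. For $0\leq t\leq T$ and a bounded Borel function $\varphi:[0,\infty)^m\to\mathbb{R}$, define
\[
V_J(t;\varphi):=\int_{\Delta_m(t)}\varphi(x)\,
\mathbf{1}\{\text{$\sigma$, started at $t$ with disruptions $x$, completes $J$ by time $T$}\}\,dx.
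\]
The indicator is $1$ if $J$ is empty. If $m=0$, then $\varphi$ is a constant and the integral means $\varphi\,\mathbf{1}\{t+\sum_{j\in J}a_j\leq T\}$. For $t>T$ we set $V_J(t;\varphi):=0$. Note that $V_J$ is linear in $\varphi$, and that the number of disruptions is always the number of variables of the second argument.

For $m\geq1$, let $\varphi_s:=\varphi(s,\cdot)$, a function of $m-1$ variables. For $m=0$, every term that contains $\varphi_s$ is understood to be zero. For $j\in J$ and $t\geq0$, define
\begin{equation}\label{eq:G}
G_{J,j}(t;\varphi):=V_J(t;\varphi)-V_{J\setminus j}(t+a_j;\varphi)-\int_t^{t+a_j}V_J(s;\varphi_s)\,ds.
\end{equation}
The two subtracted terms are the contributions of $\{x_1>t+a_j\}$ and $\{x_1<t+a_j\}$ when one attempt is made at task $j$ and $\sigma$ is followed afterwards. So $G_{J,j}$ is the loss caused by this deviation from $\sigma$, and
\begin{equation}\label{eq:zero}
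G_{J,j}\equiv0\qquad\text{if $j$ is the first task of $J$ under $\sigma$, or if $m=0$.}
\end{equation}

For $i<j$ in $J$, put
\[
H_1:=V_{J\setminus i}-V_J,\qquad H_2:=V_{J\setminus j}-V_{J\setminus i}.
\]
The list for $J\setminus i$ arises from the list for $J$ by deleting a task. Under either rule, each task in the list for $J\setminus j$ is no longer than the task in the same position of the list for $J\setminus i$. Therefore (P) gives
\begin{equation}\label{eq:Hpos}
H_1(s;\chi)\geq0\quad\text{and}\quad H_2(s;\chi)\geq0\qquad\text{for all $s\geq0$, whenever }\chi\geq0.
\end{equation}

The key step is the following identity, which does not assume monotonicity.

\begin{lemma}\label{lem:identity}
Let $i<j$ be in $J$, and write $a=a_i$ and $b=a_j$. Let $t\geq0$, let $\varphi$ be a bounded Borel function of $m\geq1$ variables, and put $\psi:=\varphi_{t+b}$. Then
\begin{align}
&G_{J,j}(t;\varphi)-G_{J\setminus i,j}(t+a;\varphi)-\int_t^{t+a}G_{J,j}(s;\psi)\,ds\nonumber\\
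&\qquad=G_{J,i}(t;\varphi)-G_{J\setminus j,i}(t+b;\varphi)-\int_t^{t+b}G_{J,i}(s;\psi)\,ds+\mathcal{R},\label{eq:identity}
\end{align}
where
\[
\mathcal{R}:=\int_{t+a}^{t+b}H_1(s;\varphi_s-\psi)\,ds+\int_{t+b}^{t+a+b}H_2(s;\psi-\varphi_s)\,ds.
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:identity}}
Since $a\leq b$, definition \eqref{eq:G} gives
\[
G_{J,j}(t;\varphi)-G_{J,i}(t;\varphi)
=V_{J\setminus i}(t+a;\varphi)-V_{J\setminus j}(t+b;\varphi)-\int_{t+a}^{t+b}V_J(s;\varphi_s)\,ds.
\]
Applied to the two smaller sets, it also gives
\begin{align*}
V_{J\setminus i}(t+a;\varphi)&=G_{J\setminus i,j}(t+a;\varphi)+V_{J\setminus\{i,j\}}(t+a+b;\varphi)+\int_{t+a}^{t+a+b}V_{J\setminus i}(s;\varphi_s)\,ds,\\
V_{J\setminus j}(t+b;\varphi)&=G_{J\setminus j,i}(t+b;\varphi)+V_{J\setminus\{i,j\}}(t+a+b;\varphi)+\int_{t+b}^{t+a+b}V_{J\setminus j}(s;\varphi_s)\,ds.
\end{align*}
On substituting, the terms $V_{J\setminus\{i,j\}}$ cancel and we obtain
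\begin{align}
&G_{J,j}(t;\varphi)-G_{J,i}(t;\varphi)-G_{J\setminus i,j}(t+a;\varphi)+G_{J\setminus j,i}(t+b;\varphi)\nonumber\\
&\qquad=\int_{t+a}^{t+b}H_1(s;\varphi_s)\,ds-\int_{t+b}^{t+a+b}H_2(s;\varphi_s)\,ds.\label{eq:first}
\end{align}

Next we integrate \eqref{eq:G} in time, keeping the function $\psi$ fixed. With $w(s):=V_J(s;\psi_s)$, we have
\begin{align*}
\int_t^{t+a}G_{J,j}(s;\psi)\,ds&=\int_t^{t+a}V_J(s;\psi)\,ds-\int_{t+b}^{t+a+b}V_{J\setminus j}(s;\psi)\,ds-\int_0^a\!\!\int_0^b w(t+y+z)\,dz\,dy,\\
\int_t^{t+b}G_{J,i}(s;\psi)\,ds&=\int_t^{t+b}V_J(s;\psi)\,ds-\int_{t+a}^{t+a+b}V_{J\setminus i}(s;\psi)\,ds-\int_0^b\!\!\int_0^a w(t+y+z)\,dz\,dy.
\end{align*}
The function $w$ is bounded and measurable, so the two double integrals are equal. Hence
\begin{equation}\label{eq:second}
\int_t^{t+a}G_{J,j}(s;\psi)\,ds-\int_t^{t+b}G_{J,i}(s;\psi)\,ds
=\int_{t+a}^{t+b}H_1(s;\psi)\,ds-\int_{t+b}^{t+a+b}H_2(s;\psi)\,ds.
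\end{equation}
Subtracting \eqref{eq:second} from \eqref{eq:first}, and using the linearity of $H_1$ and $H_2$ in their second argument, gives \eqref{eq:identity}.
\hfill$\Box$

\medskip
Let $\mathcal{D}$ be the class of bounded real Borel functions on $[0,\infty)^m$, for any $m\geq0$, that are decreasing in each coordinate on $[a_1,\infty)$. If $\varphi\in\mathcal{D}$ and $m\geq1$, then $\varphi_s\in\mathcal{D}$ for every $s\geq0$.

\begin{lemma}\label{lem:sign}
Let $\varphi\in\mathcal{D}$, $j\in J$ and $t\geq0$. Then $G_{J,j}(t;\varphi)\geq0$ if $\sigma=\SPT$, and $G_{J,j}(t;\varphi)\leq0$ if $\sigma=\LPT$. If instead $-\varphi\in\mathcal{D}$, both inequalities are reversed.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:sign}}
The last sentence follows from the others by linearity, so let $\varphi\in\mathcal{D}$. We use induction on $m+|J|$. By \eqref{eq:zero}, we may assume that $m\geq1$ and that the task in question is not the first one of $J$ under $\sigma$.

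In the setting of Lemma~\ref{lem:identity} we have $t+a\geq a_1$. Thus $\varphi_s\geq\psi$ for $t+a\leq s\leq t+b$, and $\varphi_s\leq\psi$ for $s\geq t+b$. By \eqref{eq:Hpos}, $\mathcal{R}\geq0$.

Let $\sigma=\SPT$. Take $i=\min J$ and any other $j\in J$. Task $i$ comes first in both $J$ and $J\setminus j$, so \eqref{eq:zero} turns \eqref{eq:identity} into
\[
G_{J,j}(t;\varphi)=G_{J\setminus i,j}(t+a;\varphi)+\int_t^{t+a}G_{J,j}(s;\psi)\,ds+\mathcal{R}.
\]
The first term on the right involves one task fewer. The second involves one disruption fewer, and $\psi\in\mathcal{D}$. Both are nonnegative by induction, so $G_{J,j}(t;\varphi)\geq0$.

Let $\sigma=\LPT$. Take $j=\max J$ and any other $i\in J$. Now the left side of \eqref{eq:identity} vanishes, so
\[
G_{J,i}(t;\varphi)=G_{J\setminus j,i}(t+b;\varphi)+\int_t^{t+b}G_{J,i}(s;\psi)\,ds-\mathcal{R},
\]
which is nonpositive by induction.
\hfill$\Box$

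\medskip
We now pass from one-step deviations to arbitrary policies. Let $\pi$ be a non-randomized policy that starts at time $t$ with the task set $J$, and let $0\leq k\leq|J|$. Define $W^\pi_{J,k}(t;\varphi)$ in the same way as $V_J(t;\varphi)$, but with the indicator that $\pi$ completes at least $k$ tasks by time $T$. Let $J[k]$ be the set of the $k$ smallest indices in $J$.

\begin{lemma}\label{lem:verify}
Let $\mathcal{C}$ be a class of bounded nonnegative Borel functions that is closed under all the maps $\varphi\mapsto\varphi_s$.

(i) If all the losses $G_{J,j}(t;\varphi)$ with $\varphi\in\mathcal{C}$ are nonnegative, then $W^\pi_{J,k}(t;\varphi)\leq V_{J[k]}(t;\varphi)$ for all $\pi,J,k,t$ and all $\varphi\in\mathcal{C}$.

(ii) If all these losses are nonpositive, then $W^\pi_{J,|J|}(t;\varphi)\geq V_J(t;\varphi)$ for all non-idling $\pi$, all $J,t$ and all $\varphi\in\mathcal{C}$.
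\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:verify}}
We use induction on $m+k$, where $k=|J|$ in (ii). For $k=0$ both sides equal $V_\emptyset(t;\varphi)$. Let $k\geq1$, and let the first decision of $\pi$ be task $j$ with delay $d$. Write $\pi_s$ for the continuation of $\pi$ after a first disruption at $s<t+d+a_j$, and $\pi'$ for its continuation after a successful first attempt. By Fubini's theorem,
\begin{equation}\label{eq:W}
W^\pi_{J,k}(t;\varphi)=\int_t^{t+d+a_j}W^{\pi_s}_{J,k}(s;\varphi_s)\,ds+W^{\pi'}_{J\setminus j,k-1}(t+d+a_j;\varphi).
\end{equation}

(i) Put $K=J[k]$. Let $l=j$ if $j\in K$, and $l=\max K$ otherwise. In both cases $(J\setminus j)[k-1]=K\setminus l$ and $a_l\leq a_j$, so $t':=t+d+a_j-a_l\geq t$. Applying the induction hypothesis in \eqref{eq:W}, and then $G_{K,l}(t';\varphi)\geq0$, we get
\begin{align*}
W^\pi_{J,k}(t;\varphi)&\leq\int_t^{t'+a_l}V_K(s;\varphi_s)\,ds+V_{K\setminus l}(t'+a_l;\varphi)\\
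&\leq\int_t^{t'}V_K(s;\varphi_s)\,ds+V_K(t';\varphi).
\end{align*}
The last expression is the integral of $\varphi$ over those $x\in\Delta_m(t)$ for which $\sigma$ completes $K$ by time $T$ when started at $\min(x_1,t')$, or at $t'$ if $m=0$. By (P) and $\varphi\geq0$, it is at most $V_K(t;\varphi)$.

(ii) Here $d=0$. By \eqref{eq:W} and the induction hypothesis,
\[
W^\pi_{J,|J|}(t;\varphi)\geq V_J(t;\varphi)-G_{J,j}(t;\varphi)\geq V_J(t;\varphi).
\]
This completes the induction.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:general}}
By conditioning on the randomization, we may assume that $\pi$ is not randomized. Extend $\varphi$ to $[0,\infty)^m$ by replacing each coordinate $x_i$ with $\min(x_i,T)$. This preserves its monotonicity, and so does truncation at a level $c$. With $J=\{1,\ldots,n\}$, monotone convergence gives
\[
p^\pi_{k,m}(T)=\lim_{c\to\infty}W^\pi_{J,k}\big(0;\min(\varphi,c)\big).
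\]
In the same way, $V_J(0;\min(\varphi,c))$ tends to $p^\sigma_{n,m}(T)$. For $\sigma=\SPT$, the first $k$ tasks are those of $J[k]$, so $V_{J[k]}(0;\min(\varphi,c))$ tends to $p^{\SPT}_{k,m}(T)$.

For (i), let $\mathcal{C}$ consist of the nonnegative members of $\mathcal{D}$. By Lemma~\ref{lem:sign}, we can apply Lemma~\ref{lem:verify}(i) with $\sigma=\SPT$ and Lemma~\ref{lem:verify}(ii) with $\sigma=\LPT$. For (ii), let $\mathcal{C}$ consist of the nonnegative functions whose negatives lie in $\mathcal{D}$. Then we can apply Lemma~\ref{lem:verify}(i) with $\sigma=\LPT$ and Lemma~\ref{lem:verify}(ii) with $\sigma=\SPT$.
\hfill$\Box$

\subsection{Proofs of Theorem~\ref{thm:main}, Proposition~\ref{prop:two} and Remark~\ref{rem:tail}}

For the strict inequalities and for the converse in Proposition~\ref{prop:two}, we look at deadlines just above $A_n$.

\begin{lemma}\label{lem:tight}
Consider the NHPP model and a fixed sequence with makespan $\tau$, whose lengths have partial sums $0=B_0<B_1<\cdots<B_n=A_n$. Let $0<\epsilon<a_1$ and $T=A_n+\epsilon$, and put $I:=\sum_{i=0}^n\int_{B_i}^{B_i+\epsilon}\lambda(s)ds$. Then
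\[
\PP(\tau\leq T,\ N(T)=1)=e^{-\Lambda(T)}I,\qquad \PP(\tau\leq T,\ N(T)\geq2)\leq I^2.
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:tight}}
If $\tau\leq T$, the successful attempt at the $i$-th task starts in $[B_{i-1},B_{i-1}+\epsilon]$ and therefore covers $(B_{i-1}+\epsilon,B_i)$. So all disruptions in $[0,T]$ lie in the disjoint intervals $[B_i,B_i+\epsilon]$. Conversely, a single disruption in one of these intervals wastes at most $\epsilon$. The number of disruptions in their union is Poisson with mean $I$, and both claims follow.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:main}}
For the NHPP, \eqref{eq:density} holds with $\varphi(x)=e^{-\Lambda(T)}\prod_{i=1}^m\lambda(x_i)$, which is monotone in the same direction as $\lambda$. Summing the inequalities of Theorem~\ref{thm:general} over $m$ proves (i) and (ii).

For (iii), suppose first that $\lambda$ is decreasing, and let $\pi$ be a fixed sequence whose list of lengths differs from that of SPT. Its partial sums satisfy $B_i\geq A_i$ for all $i$, and $a_1\leq A_i<B_i\leq A_n-a_1$ for some $i$. Hence the quantity $I$ in Lemma~\ref{lem:tight} is strictly larger for SPT than for $\pi$. So for $A_n<T<A_n+a_1$ the inequality of Theorem~\ref{thm:general} with $k=n$ and $m=1$ is strict, and $\PP(\tau^\pi>T)>\PP(\tau^{\SPT}>T)$. The weak inequality holds for all other $T$, and integration over $T$ gives the claim. If $\lambda$ is increasing, the same argument applies, because LPT has the largest partial sums.
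\hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:two}}
Sufficiency is contained in Theorem~\ref{thm:main}, since changing $\lambda$ on a null set does not change the process. For necessity, let $0<a<b$ be Lebesgue points of $\lambda$, and let $T=a+b+\epsilon$. By Lemma~\ref{lem:tight} and the local boundedness of $\lambda$, as $\epsilon\downarrow0$,
\[
\PP(\tau_{a,b}\leq T)-\PP(\tau_{b,a}\leq T)=e^{-\Lambda(a+b)}\big(\lambda(a)-\lambda(b)\big)\epsilon+o(\epsilon).
\]
Thus the ordering in (i) forces $\lambda(a)\geq\lambda(b)$, and the ordering in (ii) forces $\lambda(a)\leq\lambda(b)$. Almost every point is a Lebesgue point, so the result follows.
\hfill$\Box$

\medskip
From now on we write $\mu_L(c):=(e^{Lc}-1)/L$. This is the standard expression for the expected time to complete a task of length $c$ under the constant intensity $L>0$; see \cite[Lemma 3]{ZPA2025}.

\medskip
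\noindent{\bf Proof of the claim in Remark~\ref{rem:tail}}
Under SPT, the long task is unfinished at time $3$ with probability $1-e^{-\Lambda(3)}$. The law of the process up to time $3$ does not depend on $L$, and an attempt in progress at time $3$ succeeds with probability tending to $0$ as $L\to\infty$. Therefore
\[
\liminf_{L\to\infty}\EE[\tau^{\SPT}]/\mu_L(2)\geq1-e^{-\Lambda(3)}.
\]
Under LPT, the long task is unfinished at time $3$ with probability at most $1-e^{-\Lambda(2)}$. By (P), restarting the unfinished work at time $3$ can only delay it, so
\[
\EE[\tau^{\LPT}]\leq3+\mu_L(1)+\big(1-e^{-\Lambda(2)}\big)\mu_L(2).
\]
The claim follows because $\Lambda(2)<\Lambda(3)$ and $(3+\mu_L(1))/\mu_L(2)\to0$.
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:converse}}

Let $L$ be a positive upper bound for $\lambda$ and $|\lambda'|$. Let $M_{a,b}(t)$ be the expected duration of the fixed sequence with lengths $(a,b)$ when it starts at time $t$, and put $D_\epsilon(t):=M_{\epsilon,2\epsilon}(t)-M_{2\epsilon,\epsilon}(t)$.

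\begin{lemma}\label{lem:local}
For small $\epsilon$, the ratio $D_\epsilon(t)/\epsilon^3$ is bounded uniformly in $t$ and $\epsilon$. It tends to $\lambda'(t_0)$ as $(t,\epsilon)\to(t_0,0)$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:local}}
Let $\{a,b\}=\{\epsilon,2\epsilon\}$. An outcome with $m$ failed attempts is described by the number of them that belong to the first task, for which there are $m+1$ choices, and by their durations $y_1,\ldots,y_m\in(0,2\epsilon)$. The wasted time is $w=\sum_iy_i$, and the total duration is $h=3\epsilon+w\leq(2m+3)\epsilon$. If $s_1,\ldots,s_m\in[t,t+h]$ are the corresponding disruption times, the outcome has density
\[
q=e^{-(\Lambda(t+h)-\Lambda(t))}\prod_{i=1}^m\lambda(s_i).
\]
Under the constant intensity $\lambda(t)$ its density would be $q_0=e^{-\lambda(t)h}\lambda(t)^m$, and
\[
|q-q_0|\leq mL^mh+L^{m+1}h^2.
\]
Let $M^0$ be the expected duration under this constant intensity; it is the same for both orders. Then $M_{a,b}(t)-M^0$ is the integral of $w(q-q_0)$ over all outcomes. For $\epsilon\leq1/(4L)$, the outcomes with $m\geq2$ contribute, in absolute value, at most
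\[
\sum_{m\geq2}(m+1)(2\epsilon)^m\,2m\epsilon\,\Big(mL^m(2m+3)\epsilon+L^{m+1}(2m+3)^2\epsilon^2\Big)=O(\epsilon^4).
\]
For $m=1$ we have $q-q_0=\lambda(s_1)-\lambda(t)+O(\epsilon^2)$. Hence, uniformly in $t$,
\[
M_{a,b}(t)-M^0=\int_0^ay\big(\lambda(t+y)-\lambda(t)\big)dy+\int_0^by\big(\lambda(t+a+y)-\lambda(t)\big)dy+O(\epsilon^4).
\]
This is uniformly $O(\epsilon^3)$. As $(t,\epsilon)\to(t_0,0)$, it equals $\lambda'(t_0)\big(\frac{a^3+b^3}{3}+\frac{ab^2}{2}\big)+o(\epsilon^3)$, by the continuity of $\lambda'$. The term $ab^2/2$ is $2\epsilon^3$ for the order $(\epsilon,2\epsilon)$ and $\epsilon^3$ for the order $(2\epsilon,\epsilon)$, which proves the lemma.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:converse}}
Sufficiency is contained in Theorem~\ref{thm:main}. For necessity, fix $t_0>0$, and let $S_r$ be the makespan of $r$ tasks of length $t_0/r$. Then $S_r\geq t_0$. The NHPP is a thinning of a Poisson process of rate $L$, so (P) gives $\EE[S_r]\leq r\mu_L(t_0/r)\to t_0$. Thus $S_r\to t_0$ in probability.

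Append two tasks of lengths $\epsilon$ and $2\epsilon$, where $\epsilon\to0$ as $r\to\infty$. By the strong Markov property, the expected makespan with the ending $(\epsilon,2\epsilon)$ minus that with the ending $(2\epsilon,\epsilon)$ is $\EE[D_\epsilon(S_r)]$. By Lemma~\ref{lem:local} and bounded convergence,
\[
\EE[D_\epsilon(S_r)]/\epsilon^3\to\lambda'(t_0).
\]
If $\lambda$ is not decreasing, choose $t_0$ with $\lambda'(t_0)>0$ and take $\epsilon=t_0/r$. The sequence with the ending $(\epsilon,2\epsilon)$ is then SPT, and it is not optimal for large $r$. If $\lambda$ is not increasing, choose $t_0$ with $\lambda'(t_0)<0$ and take $\epsilon=t_0/(2r)$. The sequence with the ending $(2\epsilon,\epsilon)$ is then LPT, and it is not optimal for large $r$.
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:repair}}

Condition on the repair times and on the randomization of the policy. Put $\rho_i:=R_1+\cdots+R_i$, with $\rho_0=0$. We first measure time by the accumulated uptime of the machine, and we use $X_i$, $N$, $\tau_k^\pi$ and $p_{k,m}^\pi$ for this time scale. On this scale $\pi$ is a policy in the sense of Section~\ref{sec:analysis}. After $i$ repairs, uptime $u$ corresponds to age $u+\theta\rho_i$. By the strong Markov property of the NHPP, the next breakdown therefore has hazard rate $\lambda_i(u)=\lambda(u+\theta\rho_i)$. The functions in \eqref{eq:h} become
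\[
h_i(u)=c_i\,\lambda(u+\theta\rho_{i-1})\exp\left(\int_{\theta\rho_{i-1}}^{\theta\rho_i}\lambda(u+y)\,dy\right)
\]
with constants $c_i>0$. On $[a_1,\infty)$ they are monotone in the same direction as $\lambda$. So Theorem~\ref{thm:general} applies to $p^\pi_{k,m}(u)$ for every $m\geq0$ and $u>0$. Set $p^\pi_{k,m}(u)=0$ for $u\leq0$.

Now fix a calendar deadline $D>0$, let $U$ be the uptime accumulated by calendar time $D$, and put $T_m:=D-\rho_m$. The $k$-th completion meets the deadline exactly when $\tau_k^\pi\leq U$. The number of repairs finished by time $D$ is almost surely finite, since the age at that time is at most $D$. This number equals $m$ exactly when one of the following two disjoint events occurs.

\begin{itemize}
\item The machine is up at time $D$, with $T_m\geq0$ and $N(T_m)=m$. In this case $U=T_m$.
\item Repair number $m+1$ is under way at time $D$, that is, $T_{m+1}<X_{m+1}\leq T_m$. In this case $U=X_{m+1}$.
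\end{itemize}

The joint density of $(X_1,\ldots,X_m,X_{m+1})$ at $(x,u)$ is $\lambda_m(u)$ times the density \eqref{eq:h} with $T=u$. Moreover, whether $\tau_k^\pi\leq u$ is determined by the disruptions strictly before $u$. Writing $z^+=\max(z,0)$, we conclude that
\[
\PP(\tau_k^\pi\leq U)=\sum_{m\geq0}\left(p^\pi_{k,m}(T_m)+\int_{T_{m+1}^+}^{T_m^+}p^\pi_{k,m}(u)\,\lambda_m(u)\,du\right).
\]
The right side combines the numbers $p^\pi_{k,m}(u)$ with nonnegative weights that do not depend on $\pi$. Hence every inequality of Theorem~\ref{thm:general} carries over to the probability of meeting the deadline $D$. Averaging over the repair times and the randomization completes the proof.
\hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:cost}}

By Theorem~\ref{thm:main}(i), it suffices to bound $\EE[\tau^{\LPT}]$. Let $M_c(t)$ be the expected time needed for a task of length $c$ that is first attempted at time $t$. It is finite, because $\lambda$ is bounded on $[1,\infty)$. For $t<t'$, an NHPP with intensity $\lambda(t'+\cdot)$ is a thinning of one with intensity $\lambda(t+\cdot)$. By (P), $M_c(t)$ is therefore decreasing in $t$.

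Process the batch in SPT order, and then process a second copy of it in LPT order. By (P), the total time is at least $\tau^{\LPT}$. Let $S_i\leq S_i'$ be the times at which the two copies of task $i$ are first attempted. By the strong Markov property,
\[
\EE[\tau^{\LPT}]\leq\sum_{i=1}^n\EE[M_{a_i}(S_i)]+\sum_{i=1}^n\EE[M_{a_i}(S_i')]
\leq2\sum_{i=1}^n\EE[M_{a_i}(S_i)]=2\,\EE[\tau^{\SPT}].
\]

For sharpness, let $\lambda=L$ on $[0,1]$ and $\lambda=0$ afterwards. Take $r$ tasks of length $1/r$ and one task of length $\delta$, where $1/r<\delta<1$. Under SPT the long task starts at time $1$ or later and is never disrupted, so
\[
\EE[\tau^{\SPT}]\leq r\mu_L(1/r)+\delta\to1+\delta\qquad\text{as }r\to\infty.
\]
Let $\gamma_L$ be the probability that every open subinterval of $[0,1]$ of length $\delta$ contains a disruption. It does not depend on $r$, and it tends to $1$ as $L\to\infty$. On this event LPT completes the long task after time $1$, so $\EE[\tau^{\LPT}]\geq2\gamma_L$. Letting $r\to\infty$, then $L\to\infty$, and then $\delta\to0$ brings the ratio arbitrarily close to $2$.
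\hfill$\Box$

\end{document}
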